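# Sliced Barycenters of Product Measures: Cumulant Averaging, Collapse and Freezing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the sliced multi-marginal Wasserstein distance over one argument gives the sliced barycenter, a common substitute for the Wasserstein barycenter in high dimension. We study this minimizer when each input has $d$ independent, identically distributed coordinates and $d\to\infty$. The Wasserstein barycenter then averages quantiles coordinate by coordinate. We prove that the sliced barycenter averages *cumulants* instead, up to an order determined by two explicit quadratic forms. Exactly one of three things happens: (i) the coordinates follow the law with the averaged cumulants, with Gaussian fluctuations of an explicit covariance, (ii) the coordinates collapse onto the nodes of a Gauss quadrature rule, or (iii) the fluctuations of an explicit polynomial statistic vanish. All three cases occur. For example, the densities $2x$ and $2(1-x)$ on $[0,1]$ give a barycenter whose coordinates concentrate on three values.

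## 1 Introduction

Wasserstein barycenters [1] average probability measures by moving mass, but they are expensive to compute in high dimension. Sliced barycenters [2, 16] replace the transport problem by an average of one-dimensional problems. Cohen et al. [4] gave them a multi-marginal interpretation: they introduced the sliced multi-marginal distance $\mathcal{SMW}$, showed that minimizing it over one marginal returns the sliced barycenter, and proposed it as a way to share geometric structure between high-dimensional tasks.

This leaves open which structure the sliced barycenter retains. The explicit descriptions we know of concern special inputs, chiefly translates and dilates of one measure [2], and Gaussians, whose sliced barycenters Díaz Martín and Murphy [8] proved to be Gaussian. For general inputs, the barycenters of the slices need not be the slices of any measure [12, 14].

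We study the basic high-dimensional test case, inputs $\rho_1^{\otimes d},\ldots,\rho_P^{\otimes d}$, where the Wasserstein barycenter problem tensorizes. Most slices of such measures are nearly Gaussian [7], a fact that has been used to approximate sliced distances [13]. This approximation says nothing about the shape of the barycenter, because the $j$th cumulant of a coordinate, for $j\geq3$, is only determined at order $d^{1-j}$ in the objective. One has to solve the problem to high order in $1/d$ and decide where positivity of the minimizer starts to matter.

We do this for all nondegenerate laws $\rho_p$ with an exponential moment, minimizing over all probability measures on $\mathbb R^d$ with a second moment. Theorem 1 gives the resulting trichotomy.

That heavy smoothing reveals moments one order at a time is known from the work of Chen and Niles-Weed [3] on smoothed Wasserstein distances and of Katsevich and Bandeira [11] on Gaussian mixture likelihoods. We borrow this viewpoint. In those works the dimension is fixed. Here the number of non-Gaussian coordinates grows, and a second positivity constraint appears at the level of their joint fluctuations. We also use Cornish–Fisher expansions [5], the moment conditions for the Radon transform [9], and the principle that a vanishing average of transport potentials certifies optimality [1, 8].

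## 2 Background

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Let $z$ be an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$. For a measure $\nu$, write $Q_\nu(\theta,z)$ for the quantile of $\theta\cdot x$ under $\nu$ at level $\Phi(z)$. With $\|\cdot\|$ the norm of $L^2(\theta,z)$, the sliced distance is $\mathcal{SW}(\mu,\nu)=\|Q_\mu-Q_\nu\|$. We write $\mathcal W$ for the quadratic Wasserstein distance.

Fix weights $\beta_p>0$ summing to one, and put $\bar Q=\sum_p\beta_pQ_{\mu_p}$. The closed form of [4] is $\mathcal{SMW}^2=\sum_p\beta_p\|Q_{\mu_p}-\bar Q\|^2$. Hence
$$
\mathcal F(\nu):=\sum_{p=1}^P\beta_p\,\mathcal{SW}^2(\nu,\mu_p)=\mathcal{SMW}^2(\mu_1,\ldots,\mu_P)+\|Q_\nu-\bar Q\|^2. \tag{1}
$$
A *sliced barycenter* is a minimizer of $\mathcal F$. One exists by tightness and lower semicontinuity.

**Standardization.** Let $\mu_p=\rho_p^{\otimes d}$, where $\rho_p$ has mean $a_p$, standard deviation $\sigma_p>0$, and a finite moment generating function near zero. Put $\bar a=\sum\beta_pa_p$ and $\bar\sigma=\sum\beta_p\sigma_p$. By (1), the barycenters are the images under $x\mapsto\bar a\mathbf 1+\bar\sigma x$ of the barycenters of the standardized inputs with weights $\beta_p\sigma_p/\bar\sigma$. We therefore assume that each $\rho_p$ has mean zero and variance one. We also exclude the trivial case where they are all equal.

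**Moments.** We use two classical facts about a linear functional $L$ on $\mathbb R[x]$ with $L(1)=1$; see [17]. If $L(f^2)>0$ for all $f\ne0$, then $L$ is integration against a probability measure. If this holds for $\deg f<n$, then the monic orthogonal polynomial of degree $n$ has $n$ distinct real zeros. These zeros carry a unique probability measure agreeing with $L$ up to degree $2n-1$, the *$n$-point Gauss rule* of $L$.

## 3 Sliced Barycenters in High Dimension

### 3.1 Two Quadratic Forms

Let $\kappa_{p,j}$ be the $j$th cumulant of $\rho_p$, and let $\bar\kappa_j=\sum_p\beta_p\kappa_{p,j}$. Define the *cumulant average* $L$ and its moments by
$$
L(e^{sx})=\exp\Big(\sum_j\bar\kappa_js^j/j!\Big),\qquad m_j=L(x^j).
$$
This functional need not come from a measure. For a sequence $X=(X_1,X_2,\ldots)$, set
$$
A_p=\sum_{j\ge3}(j-1)(\kappa_{p,j}-\bar\kappa_j)\frac{X_j}{j!},\qquad
D_p=\sum_{j\ge3}j(j-1)\kappa_{p,j}\frac{X_j}{j!},
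$$
$$
B_p=\sum_{j\ge1}(j+1)\kappa_{p,j+2}\frac{X_j}{j!}-\frac34\kappa_{p,4}X_2,
$$
$$
\Gamma(X)=\sum_p\beta_pA_p\Big[\frac{3\kappa_{p,4}+\bar\kappa_4}{4}D_p+\frac{3(\kappa_{p,4}-\bar\kappa_4)}{8}A_p-B_p\Big].
$$
On polynomials modulo constants, define
$$
\mathcal H(f)=L(f^2)-L(f)^2,\qquad \mathcal C(f)=\mathcal H(f)+\Gamma(Lf',Lf'',\ldots). \tag{2}
$$
The *critical degree* is the least $n$ for which $\mathcal H$ or $\mathcal C$ fails to be positive definite on polynomials of degree at most $n$. We set $n=\infty$ if there is none.

**We always have $n\ge3$.** Indeed, $\mathcal C=\mathcal H$ up to degree two, where positive definiteness means $\bar\kappa_4+2>\bar\kappa_3^2$. Each input satisfies $\kappa_{p,4}+2\ge\kappa_{p,3}^2$, with equality only for two-point laws. By Jensen's inequality, the strict inequality can fail only if all inputs are the same two-point law.

### 3.2 The Limit Theorem

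Let $\nu_d$ be any sliced barycenter of $\rho_1^{\otimes d},\ldots,\rho_P^{\otimes d}$. For $x\sim\nu_d$, put
$$
\hat\rho_d=\frac1d\sum_{i=1}^d\delta_{x_i},\qquad S_d(f)=\frac1{\sqrt d}\sum_{i=1}^d\big(f(x_i)-Lf\big).
$$

**Theorem 1.** *The laws $\mathbb E\hat\rho_d$ are tight, and every limit point has cumulants $\bar\kappa_j$ for all $j<2n$. Moreover, exactly one of the following cases applies.*

*(i) **Averaging:** $n=\infty$. Then a unique law $\bar\rho$ has the cumulants $\bar\kappa_j$, and $\hat\rho_d\to\bar\rho$ weakly in probability. For every polynomial $f$, $S_d(f)$ converges in law to $\mathcal N(0,\mathcal C(f))$.*

*(ii) **Collapse:** $n<\infty$ and $\mathcal H$ fails at degree $n$. Then $\hat\rho_d$ converges weakly in probability to the $n$-point Gauss rule of $L$.*

*(iii) **Freezing:** $n<\infty$ and only $\mathcal C$ fails at degree $n$. Let $f$ be monic of degree $n$ and $\mathcal C$-orthogonal to lower degrees. Then $S_d(f)\to0$ in probability, although $\mathcal H(f)>0$.*

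In cases (i) and (ii), any fixed number of randomly chosen coordinates are therefore asymptotically independent with the stated law. In case (iii), independent coordinates with moments $m_1,\ldots,m_{2n}$ would give $S_d(f)$ a Gaussian limit of variance $\mathcal H(f)$. The barycenter suppresses these fluctuations.

**Comparison with Wasserstein barycenters.** Since $n\ge3$, part of the conclusion needs no computation. Let $\mathcal{MW}$ denote the one-dimensional multi-marginal distance of [4].

**Corollary 2.** *Every limit point of $\mathbb E\hat\rho_d$ has the averaged cumulants up to order five. For any Wasserstein barycenters $\nu_d^{\mathcal W}$ of the same inputs,*
$$
\liminf_{d\to\infty} d^{-1/2}\,\mathcal W(\nu_d,\nu_d^{\mathcal W})\ge1-\sqrt{1-\mathcal{MW}^2(\rho_1,\ldots,\rho_P)}>0.
$$

**Genericity.** For light-tailed inputs, the first case is exceptional.

**Proposition 3.** *If the $\rho_p$ are sub-Gaussian and the $\beta_p$ are linearly independent over $\mathbb Q$, then $n<\infty$.*

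In particular, compactly supported inputs collapse or freeze for almost every choice of weights.

**Proof strategy.** We first drop positivity and solve the optimality conditions as a formal series. This produces a linear functional $\tilde L$ on polynomials in $d$ variables. Under $\tilde L$, a coordinate has limiting moments $m_j$, and the statistics $S_d(f)$ have limiting Gaussian moments with the possibly indefinite covariance $\mathcal C$. We then show that minimizing $\mathcal F$ amounts to matching the moments of $\tilde L$ in a weighted norm. The first moment that a probability measure cannot match decides the case. The proofs are in Appendix A.

## 4 Examples

**Collapse.** Take the densities $2x$ and $2(1-x)$ on $[0,1]$, with equal weights. After standardization they are mirror images, with squared third moment $8/25$, fourth moment $12/5$ and sixth moment $62/7$. Averaging removes the odd cumulants and keeps the even ones, so
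$$
m_4=\frac{12}5,\qquad m_6=\frac{62}7-10\cdot\frac8{25}=\frac{198}{35}<m_4^2 .
$$
Thus $\mathcal H(x^3-m_4x)<0$, and case (ii) holds with $n=3$. In the original units,
$$
\hat\rho_d\longrightarrow\frac5{24}\,\delta_{1/2-\sqrt{2/15}}+\frac7{12}\,\delta_{1/2}+\frac5{24}\,\delta_{1/2+\sqrt{2/15}} .
$$
Both inputs are log-concave, and their Wasserstein barycenter has a density. Collapse onto three points persists under small changes of the weights and of the first six moments.

**Averaging.** Let each $\rho_p$ be infinitely divisible, with a Gaussian component of variance at least $1/2$ and jumps bounded by $b\le1$. Then $|\kappa_{p,j}|\le b^{j-2}$ for $j\geq 3$, and $L$ is the law with the averaged Lévy–Khintchine exponent. Conditioning on its Gaussian component gives
$$
\mathcal H(f)\ge\sum_{j\ge1}2^{-j}(Lf^{(j)})^2/j!.
$$
By Cauchy–Schwarz, $|A_p|,|B_p|,|D_p|\le Cb\,\mathcal H(f)^{1/2}$ with $C$ universal. So case (i) holds whenever $b$ is below a universal constant. The polarized forms satisfy
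$$
\mathcal C(x,x^3)=\mathcal H(x,x^3)-2\sum_p\beta_p(\kappa_{p,3}-\bar\kappa_3)^2,
$$
so the fluctuations generally differ from those of $\bar\rho^{\otimes d}$.

**Freezing.** Let $\rho_1$ be the law of a $\mathcal N(0,3/4)$ variable plus $8$ times an independent centered Poisson variable of rate $1/256$. Let $\rho_2$ be its mirror image, and take equal weights. Then
$$
\mathcal H(x^3-cx)=c^2-38c+1279,\qquad \mathcal C(x^3-cx)=c^2-22c-49 .
$$
Even and odd polynomials are orthogonal for both forms. Hence case (iii) holds with $f=x^3-11x$.

## 5 Conclusion

On product measures in high dimension, sliced barycenters average cumulants until positivity intervenes. They stay at distance of order $\sqrt d$ from the Wasserstein barycenter unless the inputs differ only in location and scale, and they can turn continuous coordinates into discrete ones.

Two limitations remain. In the freezing case we do not identify the limiting coordinate law beyond its first $2n-1$ moments. Also, the results concern minimizers of the exact objective, whose finer features are enforced at very small scales. We make no claim about what an optimizer finds with few random projections.

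## A Proofs

Put $\varepsilon=d^{-1/2}$, $\hbar=1/d$ and $g=\sqrt d\,\theta$. A quantity is *negligible* if it is $O(\varepsilon^K)$ for every $K$. A random variable is $O_*(\varepsilon^a)$ if its $L^r$ norm is $O(\varepsilon^a)$ for every $r<\infty$.

For polynomials of bounded degree in a Gaussian vector, all $L^r$ norms are equivalent, uniformly in $d$ [10]. The same holds on the sphere, by homogenizing the even and odd parts. We write $\mathrm{He}_m$ for the monic Hermite polynomials.

Define
$$
\ell_j(x)=\frac1d\sum_ix_i^j,\qquad Y_j=\frac{\ell_j-m_j}{\varepsilon},\qquad V_j=\varepsilon^{\omega_j}Y_j,
$$
where $\omega_2=1$ and $\omega_j=j$ for $j\ne2$. A partition $\pi$ has size $|\pi|$, number of parts $r(\pi)$, and weight $\omega(\pi)=\sum_{j\in\pi}\omega_j$. We write $V^\pi=\prod_{j\in\pi}V_j$, and likewise for other sequences. The letter $\lambda$ always denotes a partition with no part equal to $2$.

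### A.1 Symmetric Spherical Harmonics

Let $H_\lambda$ be the harmonic projection of $\ell^\lambda$, and let $m=|\lambda|$. The projection formula and the Funk–Hecke formula [6] read
$$
H_\lambda=\sum_{b\ge0}\frac{(-\ell_2/2)^b\,\Delta^b\ell^\lambda}{b!\prod_{i=1}^b(1+2(m-1-i)\hbar)}, \tag{3}
$$
$$
\mathbb E\big[H_\lambda(g)(\theta\cdot x)^{m+2b}\big]=\frac{(m+2b)!}{2^bb!}\,\frac{\varepsilon^m\ell_2(x)^bH_\lambda(x)}{\prod_{i=0}^{m+b-1}(1+2i\hbar)}. \tag{4}
$$
All other powers of $\theta\cdot x$ give zero in (4).

Let $\mathcal T_J$ be the span of the functions $H_\lambda(g)\mathrm{He}_k(t)$ with $k\le J$ and $k-|\lambda|\in\{0,2,4,\ldots\}$.

**Lemma 4.** *For large $d$, the space $\mathcal T_J$ has a basis $(f_\pi)_{|\pi|\le J}$ of polynomials in $t$ with coefficients $O_*(1)$ such that*
$$
\mathbb E_\theta f_\pi(\theta,\theta\cdot x)=V^\pi(x).
$$
*The Gram matrix of the functions $\partial_tf_\pi(\theta,z)$, $\pi\neq\emptyset$, converges to a diagonal matrix with entries $c_\pi^2>0$ that do not depend on $J$.*

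*Proof.* Give homogeneous polynomials of degree $m$ the inner product $(p,p')=p(\partial)p'$. Put $\hat\ell^\pi=\varepsilon^{-r(\pi)}\ell^\pi$ and $\hat H_\lambda=\varepsilon^{-r(\lambda)}H_\lambda$.

The product $(\hat\ell^\pi,\hat\ell^{\pi'})$ is a sum over bijections between the $m$ linear factors on each side. Each bijection defines a bipartite graph on the parts. If the graph has $c$ components, it contributes $d^{\,c-(r(\pi)+r(\pi'))/2}$. This tends to zero unless the parts are matched in equal pairs. So the $\hat\ell^\pi$ are asymptotically orthogonal, with positive limiting norms.

Harmonic polynomials form the orthogonal complement of the multiples of $\ell_2$. Therefore $\hat H_\lambda=\hat\ell^\lambda+\sum_\pi o(1)\hat\ell^\pi$. On harmonic polynomials of degree $m$, the inner products $(\cdot,\cdot)$ and $L^2(g)$ agree up to a factor $1+O(\hbar)$. Thus the $\hat H_\lambda(g)$ are also asymptotically orthogonal, with positive limiting norms.

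Next, $\varepsilon^{|\pi|}\hat\ell^\pi=\prod_{j\in\pi}\varepsilon^{j-1}\ell_j$. Each factor equals $V_j+o(1)$ if $j\ne2$, and $\varepsilon(1+V_2)$ if $j=2$. Hence $\varepsilon^{|\lambda|}\hat H_\lambda\to V^\lambda$ coefficientwise, as polynomials in $V$. If $\pi$ consists of $\lambda$ and $b$ parts equal to $2$, then (4) and the binomial theorem give
$$
\frac{2^bb!}{|\pi|!}\,\mathbb E\big[\hat H_\lambda(g)\mathrm{He}_{|\pi|}(\theta\cdot x)\big]=V^\pi+\sum_{|\pi'|\le|\pi|}o(1)V^{\pi'}.
$$
Inverting a matrix of the form $I+o(1)$ produces the $f_\pi$. ∎

### A.2 Quantiles from Moments

Call a sequence of probability measures $\nu$ on $\mathbb R^d$ *admissible* if they are exchangeable and have uniformly bounded densities with respect to $\eta^{\otimes d}$. Here $\eta$ is a fixed law with mean zero, variance one and all moments finite.

**Lemma 5.** *Let $\nu$ be admissible. Let $q(\theta,z)-z$ be a polynomial in $z$ of degree at most $k\geq1$, with coefficients $O_*(\varepsilon)$. For every $K$ there is $J=J(K,k)$ such that*
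$$
\|Q_\nu-q\|\le(1+o(1))\|\xi_J\|+O(\varepsilon^K),
$$
*where*
$$
\xi_J=\sum_{m=1}^J\Big(\int\mathrm{He}_m(\theta\cdot x)\,d\nu-\mathbb E_z\mathrm{He}_m(q)\Big)\frac{\mathrm{He}_{m-1}(z)}{m!}.
$$

*Proof.* Outside an event of negligible probability, $q$ increases on $|z|\le\log d$. So $q$ is negligibly close in $L^2$ to a function increasing in $z$. It suffices to bound the mean squared $\mathcal W$-distance between the laws of $\theta\cdot x$ and $q(\theta,z)$ given $\theta$.

Multiply both variables by an independent $R>0$ with $dR^2\sim\chi_d^2$, so that $R\theta\sim\mathcal N(0,I/d)$. The mean squared distance is unchanged. The norm $\|\xi_J\|$ changes by a factor $1+O(\varepsilon)$, because $R-1=O_*(\varepsilon)$.

Let $\alpha$ be either rescaled law, and put $h_m=\int\mathrm{He}_m\,d\alpha$. Let $\alpha_J$ be the signed measure with density $\varphi\sum_{m\le J}h_m\mathrm{He}_m/m!$. The Fourier transform of $\alpha-\alpha_J$ at $y$ is $\int b_y\,d\alpha$, where
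$$
b_y(t)=e^{iyt}-e^{-y^2/2}\sum_{m\le J}\frac{(iy)^m}{m!}\mathrm{He}_m(t).
$$
The derivative $b_y^{(a)}$ is $\varphi$-orthogonal to polynomials of degree at most $J-a$. We claim that, for large $J$ and some $c=c(k)>0$,
$$
\sup_y\mathbb E\Big|\int b_y\,d\alpha\Big|^2=O(\varepsilon^{cJ}). \tag{5}
$$
Put $T=\varepsilon^{-1/4}$. For $|y|>T$, the transform of $\alpha_J$ is negligible.

*The projection of $\nu$.* As in [7], take independent samples $x,x'$. Their Gram matrix divided by $d$ is $\Sigma=I+O_*(\varepsilon)$. For $|y|>T$, the mean squared modulus of the transform of $\alpha$ is $\mathbb E\exp(-y^2|x-x'|^2/2d)$, which is negligible.

For $|y|\le T$, the expectation in (5) is $\mathbb E\,G(\Sigma)$, where $G(\Sigma)$ is the integral of $b_y\otimes\bar b_y$ against $\mathcal N(0,\Sigma)$. Each derivative in $\Sigma$ puts two derivatives on this integrand. So all derivatives of $G$ of order at most $J$ vanish at $I$. Taylor's theorem gives
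$$
|G(\Sigma)|\le C\,T^{2J+2}|\Sigma-I|^{J+1}(1+|\Sigma|)^J,
$$
which proves (5). The same argument with $\mathrm{He}_m$ in place of $b_y$ gives $\mathbb Eh_m^2=O(\varepsilon)$ for $m\geq1$. Hence $h_m=O_*(\varepsilon^{1/2})$.

*The law of $Rq$.* Write $Rq=z+\varrho(z)$. For $|y|>T$, cut off smoothly at $|z|=\log d$ and integrate by parts repeatedly. Outside a negligible event the phase has derivative at least $1/2$ and bounded higher derivatives, so the transform is negligible.

For $|y|\le T$, expand $b_y(z+\varrho)$ in powers of $\varrho$. The terms of order below $a=\lfloor J/(k+1)\rfloor$ have mean zero by orthogonality, and the remainder is $O_*((T\varepsilon)^a)$. This proves (5). Here $h_m=O_*(\varepsilon)$ for $m\geq1$.

*Conclusion.* Apply Plancherel's identity, splitting the frequencies at $|y|=\varepsilon^{cJ/2}$. By (5), the distribution functions of $\alpha$ and $\alpha_J$ have mean squared $L^2$ distance $O(\varepsilon^{cJ/2})$.

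Outside a negligible event, the normalized restriction $\alpha_J^\circ$ of $\alpha_J$ to $|t|\le\log d$ has density $(1+o(1))\varphi$, and differs negligibly from $\alpha_J$. That event can be discarded because all moments are bounded on average. Truncation and Hölder's inequality with fourth moments then give $\mathbb E\,\mathcal W^2(\alpha,\alpha_J^\circ)=O(\varepsilon^{c'J})$, with $c'>0$ independent of $J$. Choose $J\ge2K/c'$.

Finally, two laws on an interval with densities at least $(1-o(1))\varphi$ and distribution functions $F_1,F_2$ satisfy [15]
$$
\mathcal W^2\le(1+o(1))\int(F_1-F_2)^2/\varphi .
$$
For the two laws $\alpha_J^\circ$, we have $F_1-F_2=-\varphi\,\xi_J$ up to an error $\varphi(\log d)(\log d)^{O(1)}$, whose contribution is negligible. ∎

### A.3 The Formal Barycenter

Put $u_j=\hbar\sum_i\mathrm{He}_j(g_i)$. Then $u_0=1$, $u_2=0$ and $u_j=O_*(1)$. We treat $u_1,u_3,u_4,\ldots$ as free variables. They generate the same ring as $\ell_1(g),\ell_3(g),\ldots$, while $\ell_2(g)=1$.

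On polynomials in the $\ell_j$, the Laplacian is the derivation $\ell_j\mapsto j(j-1)\ell_{j-2}$ plus $\hbar$ times a second-order operator. Thus (3) gives
$$
H_\lambda(g)=u^\lambda+\hbar\sum_{|\lambda'|<|\lambda|}c_{\lambda\lambda'}(\hbar)\,u^{\lambda'},
$$
with rational coefficients that are regular at $\hbar=0$.

We work with formal series in $\hbar$ and in $\zeta$ or $s$, with coefficients polynomial in $u$. The variables $\zeta$ and $s$ have *order* one, and $\hbar$ has order two. For a series $\mathfrak q=\zeta+\mathfrak r$ with $\mathfrak r$ of order at least two, define
$$
\Lambda[\mathfrak q](s)=\hbar\log\mathbb E_z\,e^{s\mathfrak q(\varepsilon z)/\hbar}
=\frac{s^2}2+\hbar\log\mathbb E_z\,e^{s\mathfrak r(s+\varepsilon z)/\hbar}. \tag{6}
$$
This series has no negative powers of $\hbar$. Indeed, it is the value at $(\tau,\zeta)=(1,0)$ of the solution of
$$
\partial_\tau F=\tfrac12(\partial_\zeta F)^2+\tfrac\hbar2\,\partial_\zeta^2F,\qquad F|_{\tau=0}=s\mathfrak q, \tag{7}
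$$
which can be integrated one power of $s$ at a time.

By (6), adding a term $\mathfrak a$ of order $j\geq2$ to $\mathfrak q$ adds $s\,(e^{\hbar\partial^2/2}\mathfrak a)(s)$ to $\Lambda$, modulo order $j+2$. So there is a unique $\mathfrak q_p$ with
$$
\Lambda[\mathfrak q_p]=\Lambda_p:=\sum_j\kappa_{p,j}X_j/j!,\qquad X_j=s^j\ell_j(g).
$$
This is the Cornish–Fisher series of $\theta\cdot x$ under $\mu_p$, whose cumulant generating function is $\Lambda_p(\varepsilon t)/\hbar$. Put $\bar{\mathfrak q}=\sum\beta_p\mathfrak q_p$ and $\bar\Lambda=\sum\beta_p\Lambda_p$.

Under $(s,\zeta,u_j)\mapsto(-s,-\zeta,(-1)^ju_j)$, the $\mathfrak q_p$ are odd and the $\Lambda_p$ are even. The even series divisible by $s$ split as $\mathfrak R\oplus\mathfrak N$, where:

- $\mathfrak R$ consists of series in the terms $\hbar^as^mH_\lambda$ with $m\ge|\lambda|$. These are the power series in $X$ and $\hbar$ that vanish at $X=0$.
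- $\mathfrak N$ consists of series in the terms $\hbar^as^mH_\lambda$ with $1\le m<|\lambda|$.

Membership in $\mathfrak R$ expresses the moment conditions for a Radon transform. Elements of $\mathfrak N$ are potentials whose average over slices vanishes, by (4).

**Lemma 6.** *There is a unique $\Psi\in\mathfrak N$ of order at least three such that the solution of*
$$
\tilde{\mathfrak q}=\bar{\mathfrak q}+\Psi'(\tilde{\mathfrak q}) \tag{8}
$$
*satisfies $\tilde\Lambda:=\Lambda[\tilde{\mathfrak q}]\in\mathfrak R$.*

*Proof.* For each such $\Psi$, iteration gives a unique solution of (8), and it is odd. Adding a term $\Psi_1$ of order $j$ to $\Psi$ adds $s\,e^{\hbar\partial^2/2}\Psi_1'$ to $\tilde\Lambda$, modulo order $j+1$. This operator sends $s^m$ to $ms^m$ plus lower positive powers of the same parity. It is therefore an order-preserving bijection of $\mathfrak N$. The $\mathfrak N$-component of $\tilde\Lambda$ can thus be removed, in exactly one way, order by order. ∎

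**Lemma 7.** *As a power series in $X$ and $\hbar$,*
$$
\tilde\Lambda=\bar\Lambda+\tfrac12\Gamma(X)+O(X^3)+O(\hbar X).
$$

*Proof.* Set $\hbar=0$, so that $H_\lambda=u^\lambda$. Solving (7) by characteristics gives $\Lambda(s)=s\mathfrak q(\zeta)-\zeta^2/2$ at $s=\zeta/\mathfrak q'(\zeta)$. Consequently,
$$
\zeta^2/2=s\Lambda'(s)-\Lambda(s),\qquad \dot\Lambda(s)=s\,\dot{\mathfrak q}(\zeta), \tag{9}
$$
where the dot denotes a first variation.

Give $s^mu^\lambda$ the *rank* $r(\lambda)+(m-|\lambda|)/2$. A monomial lies in $\mathfrak R$ exactly when its number of factors $u$ is at most its rank.

Multiply $s,\zeta$ by $\tau^{1/2}$ and $u_j$ by $\tau^{1-j/2}$. Then divide $\Lambda,\Psi$ by $\tau$ and $\mathfrak q$ by $\tau^{1/2}$. This preserves the equations. The rescaled data are polynomial in $\tau$ at each order, and by the recursion in Lemma 6 so is the solution. Thus $\tilde\Lambda$ and $\Psi$ contain only ranks at least one. Their values at $\tau=0$ are the parts of rank one, and their $\tau$-derivatives there, written with a dot, are the parts of rank two.

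With $U_j=s^ju_j$, the data at $\tau=0$ are
$$
\Lambda_p=\frac{s^2}2+\sum_{j\ge3}\kappa_{p,j}\frac{U_j}{j!},\qquad
\dot\Lambda_p=\frac{s^2}2\sum_{j\ge1}\kappa_{p,j+2}\frac{U_j}{j!}+\frac{\kappa_{p,4}}8s^4 . \tag{10}
$$

*Rank one.* Let $(u)$ be the ideal generated by $u_1,u_3,\ldots$. Modulo $(u)^2$, we have $\Psi=0$, and $\Lambda-s^2/2$ is linear in $\mathfrak q-\zeta$. So $\tilde\Lambda\equiv\bar\Lambda$. Neither series has a term with two factors $u$, so they are equal.

*Rank two.* Work modulo $(u)^3$. This removes $\dot\Psi$ and loses no term of $\dot{\tilde\Lambda}$. Differentiating (8) in $\tau$ and in $\zeta$ gives
$$
(1-\Psi''(\tilde{\mathfrak q}))\,\dot{\tilde{\mathfrak q}}\equiv\dot{\bar{\mathfrak q}},\qquad(1-\Psi''(\tilde{\mathfrak q}))\,\tilde{\mathfrak q}'=\bar{\mathfrak q}'.
$$
Put $s=\zeta/\tilde{\mathfrak q}'$ and $s_p=\zeta/\mathfrak q_p'$, and write $\langle\cdot\rangle$ for the $\beta$-average over $p$. By (9),
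$$
\dot{\tilde\Lambda}(s)\equiv\frac{\langle\dot\Lambda_p(s_p)/s_p\rangle}{\langle1/s_p\rangle}. \tag{11}
$$
Write $s_p^2=s^2(1+y_p)$, and evaluate $A_p,B_p,D_p$ at $X_2=s^2$ and $X_j=U_j$ for $j\neq2$. The first identity in (9) says that $s_p\Lambda_p'(s_p)-\Lambda_p(s_p)=s\bar\Lambda'(s)-\bar\Lambda(s)$. Hence $s^2y_p+2A_p+y_pD_p\equiv0$, so
$$
y_p\equiv-2A_p/s^2+2A_pD_p/s^4 .
$$
Insert (10) into (11), use $\langle A_p\rangle=0$, and subtract $\langle\dot\Lambda_p(s)\rangle$. The two terms of $\dot\Lambda_p$ leave, respectively,
$$
-\frac12\Big\langle A_p\Big(B_p-\frac34\kappa_{p,4}s^2\Big)\Big\rangle
\quad\text{and}\quad
\frac{s^4}8\Big\langle\frac{3\kappa_{p,4}+\bar\kappa_4}2\,y_p+\frac38(\kappa_{p,4}-\bar\kappa_4)\,y_p^2\Big\rangle .
$$
Their sum is $\Gamma/2$. Finally, $U_j=X_j+O(X^2)$ for $j\ne2$, and elements of $\mathfrak R$ of rank at least three are $O(X^3)$. ∎

Fix an integer $K\ge2$. Discard the powers of $\hbar$ above $\hbar^K$ in $\tilde\Lambda(X,\hbar)$. Define a permutation-invariant linear functional $\tilde L$ on $\mathbb R[x_1,\ldots,x_d]$ by the formal identity
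$$
\tilde L(e^{v\cdot x})=\exp\big(\tilde\Lambda/\hbar\big),\qquad X_j=\ell_j(v).
$$
For a partition $\pi$, let $\mathcal C[\pi]$ be the Wick sum, over pairings of its parts, of products of the numbers $\mathcal C_{ij}=\mathcal C(x^i,x^j)$.

**Lemma 8.** *For every $\pi$, we have $\tilde L(Y^\pi)\to\mathcal C[\pi]$.*

*Proof.* Put $\Xi_j=\varepsilon\sum_iv_i^j$, so that $X=\varepsilon\Xi$. By Lemma 7,
$$
\tilde L(e^{v\cdot x})=L^{\otimes d}(e^{v\cdot x})\exp\big(\Gamma(\Xi)/2+O(\varepsilon)\big),
$$
where the error is a series in $\Xi$ with coefficients $O(\varepsilon)$. Equivalently,
$$
\tilde L=L^{\otimes d}\circ\exp\big(\Gamma(\mathcal D)/2+O(\varepsilon)\big),\qquad \mathcal D_j=\varepsilon\sum_i\partial_{x_i}^j.
$$
These operators lower degrees, so only finitely many terms act on $Y^\pi$.

By the Leibniz rule, $\mathcal D_j$ acts on polynomials in $Y$ as $\sum_kL((x^k)^{(j)})\,\partial_{Y_k}$, up to coefficients $O(\varepsilon)$. In particular, a term that differentiates $a\ge2$ distinct factors carries $\varepsilon^{a-1}$. The moment proof of the central limit theorem uses no positivity, so $L^{\otimes d}(Y^\pi)$ converges to the Wick sum for $\mathcal H$. The limiting operator $\exp(\Gamma(\mathcal D)/2)$ adds $\Gamma(Lf',Lf'',\ldots)$ to the covariance, which gives (2). ∎

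### A.4 Reduction to a Moment Problem

Truncate $\tilde{\mathfrak q}$ and $\mathfrak q_p$ after order $K$, and keep the terms $\hbar^as^mH_\lambda$ of $\Psi$ with $2a+m\le K+1$. Set
$$
\tilde q=\tilde{\mathfrak q}(\varepsilon z)/\varepsilon,\qquad q_p=\mathfrak q_p(\varepsilon z)/\varepsilon,\qquad\psi(\theta,t)=\Psi(\varepsilon t)/\hbar .
$$
The polynomials $\tilde q-z$, $q_p-z$ and $\psi$ have coefficients $O_*(\varepsilon)$. By (6), each moment of $q_p$ matches that of the slice of $\mu_p$ up to $O_*(\varepsilon^K)$. Lemma 5 then gives $\|Q_{\mu_p}-q_p\|=O(\varepsilon^K)$. Together with Lemma 6, this yields, for every $m$,
$$
\|\tilde q-\bar Q-\partial_t\psi(\theta,\tilde q)\|=O(\varepsilon^K),\qquad
\mathbb E_z\tilde q^{\,m}=\tilde L\big((\theta\cdot x)^m\big)+O_*(\varepsilon^K). \tag{12}
$$
Write $e(\nu)=\|Q_\nu-\tilde q\|$ and $\Omega=\{x:\ell_2(x)\le\log^4d\}$.

**Lemma 9.** *Let $f(\theta,t)$ be a polynomial in $t$ of bounded degree, with coefficients $O_*(1)$. Put $f^\sharp(x)=\mathbb E_\theta f(\theta,\theta\cdot x)$. Uniformly over all $\nu$ with a second moment, $\nu(\Omega^c)\le e(\nu)^2+O(\varepsilon^K)$ and*
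$$
\int_\Omega f^\sharp d\nu-\tilde Lf^\sharp=\mathbb E\big[\partial_tf(\theta,\tilde q)(Q_\nu-\tilde q)\big]+O\big(\varepsilon^{-1/3}e(\nu)^2+\varepsilon^K\big).
$$

*Proof.* For $x\notin\Omega$ and large $d$, we have $|\theta\cdot x|\ge2\log d$ with probability at least $1/2$. The event $|\tilde q|>\log d$ is negligible. Markov's inequality therefore bounds $\nu(\Omega^c)$ by $e(\nu)^2$ plus a negligible term.

Obtain $f_0$ from $f$ by a smooth cutoff between $|t|=\log^4d$ and $2\log^4d$, and by setting it to zero when some coefficient exceeds $\varepsilon^{-1/4}$ in absolute value. Then $f_0$ and $\partial_t^2f_0$ are $O(\varepsilon^{-1/3})$ uniformly. Since $\theta\cdot x$ is sub-Gaussian with variance proxy $\ell_2(x)$, the difference $f^\sharp-f_0^\sharp$ is uniformly negligible on $\Omega$. Up to the allowed error,
$$
\int_\Omega f^\sharp d\nu=\int f_0^\sharp\,d\nu=\mathbb Ef_0(\theta,Q_\nu).
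$$
Expand to first order around $\tilde q$. At $\tilde q$, replacing $f_0$ and its derivative by those of $f$ causes a negligible $L^2$ error. Finally, $\mathbb Ef(\theta,\tilde q)=\tilde Lf^\sharp+O(\varepsilon^K)$ by (12). ∎

**Proposition 10.**

*(a) For some constant $C_d$, uniformly in $\nu$,*
$$
\mathcal F(\nu)=C_d+(1+o(1))\,e(\nu)^2+O(\varepsilon^K).
$$

*(b) If $e(\nu)=O(\varepsilon)$, then for every $\pi\ne\emptyset$,*
$$
\Big|\int_\Omega V^\pi d\nu-\tilde LV^\pi\Big|\le(c_\pi+o(1))\,e(\nu)+O(\varepsilon^K).
$$

*(c) If $\nu$ is admissible and $\Delta_\pi=\int V^\pi d\nu-\tilde LV^\pi$, then for some $J=J(K)$,*
$$
e(\nu)\le(1+o(1))\Big(\sum_{1\le|\pi|\le J}\Delta_\pi^2/c_\pi^2\Big)^{1/2}+O(\varepsilon^K).
$$

*Proof.* (a) Since $\Psi\in\mathfrak N$, we have $\psi^\sharp=0$. Lemma 9 with $f=\psi/\varepsilon$, together with (12), gives
$$
\mathbb E\big[(\tilde q-\bar Q)(Q_\nu-\tilde q)\big]=O\big(\varepsilon^{2/3}e(\nu)^2+\varepsilon^K\big).
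$$
Expand the square in (1) around $\tilde q$.

(b) Apply Lemma 9 to $f_\pi$, and use Cauchy–Schwarz with $\|\partial_tf_\pi(\theta,\tilde q)\|\to c_\pi$.

(c) Apply Lemma 5 to $\tilde q$. By (12), we may replace $\mathbb E_z\mathrm{He}_m(\tilde q)$ by $\tilde L\,\mathrm{He}_m(\theta\cdot x)$ in $\xi_J$. The coefficient of $\mathrm{He}_{m-1}(z)$ is then a symmetric polynomial in $\theta$ of degree at most $m$, with the parity of $m$. So $\xi_J$ lies in the span of the $\partial_tf_\pi$. Hermite orthogonality gives $\mathbb E[\xi_J\,\partial_tf_\pi(\theta,z)]=\Delta_\pi$, and Lemma 4 finishes the proof. ∎

### A.5 Proof of Theorem 1

**Competitors.** Consider a finite-dimensional space of polynomials on $\mathbb R^k$ containing the constants. Integration against nonnegative, continuous, compactly supported functions gives a convex cone of functionals. Its dual cone consists of the nonnegative polynomials. Hence any functional that is strictly positive on nonzero nonnegative polynomials lies in the interior of the cone. We use this fact twice.

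First, suppose $\mathcal H$ is positive definite up to degree $k$. Nonnegative univariate polynomials are sums of squares, so some compactly supported density has the moments $m_0,\ldots,m_{2k+1}$.

Second, let $\eta$ have infinite support, all moments finite, and moments $m_j$ for $j\le W$, where $W\geq2$. Suppose that the numbers $t_\pi(d)$, for $\omega(\pi)\le W$, converge to the moments of a nondegenerate centered Gaussian on $\mathbb R^W$, and that $t_\emptyset=1$. Then for large $d$ there is an admissible $\nu$ with
$$
\int Y^\pi d\nu=t_\pi(d)\qquad\text{whenever }\omega(\pi)\le W. \tag{13}
$$
Indeed, under $\eta^{\otimes d}$ the vector $(Y_1,\ldots,Y_W)$ converges to a nondegenerate Gaussian law $G_0$. The limit of $t(d)$ is interior to the cone generated by the moment vectors of finitely many measures $\phi_iG_0$, with $\phi_i\ge0$ continuous and compactly supported. The moment vectors of $\phi_i(Y)\eta^{\otimes d}$ converge to these. So $t(d)$ is a combination of them with bounded nonnegative coefficients, which gives (13).

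By Proposition 10(a), every competitor $\nu$ satisfies
$$
e(\nu_d)^2\le(1+o(1))\,e(\nu)^2+O(\varepsilon^K). \tag{14}
$$
In each case below this gives $e(\nu_d)=O(\varepsilon)$. Thus $\nu_d(\Omega)\to1$, and Proposition 10(b) applies to $\nu_d$.

**Case (i).** The functional $L$ comes from a law $\bar\rho$ of infinite support. It is determined by its moments, since its moment generating series converges near zero.

Fix $W\geq2$ and take $K=2W+2$. By Lemma 8, we can apply (13) with $\eta=\bar\rho$ and $t_\pi=\tilde LY^\pi$. Then $\Delta_\pi=0$ for $\omega(\pi)\le W$, and $\Delta_\pi=O(\varepsilon^{W+1})$ otherwise. Proposition 10(c) and (14) give $e(\nu_d)=O(\varepsilon^{W+1})$. Proposition 10(b) then gives
$$
\int_\Omega Y^\pi d\nu_d\to\mathcal C[\pi]\qquad\text{for }\omega(\pi)\le W.
$$
As $W$ is arbitrary, the method of moments proves the central limit theorem. In particular $\ell_j\to m_j$ in probability for every $j$, so $\hat\rho_d\to\bar\rho$.

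In the remaining cases, take $K=4n+2$. Since $n\ge3$, we have $\omega_j=j$ for $j\ge n$.

**Case (ii).** Let $f$ be the monic $L$-orthogonal polynomial of degree $n$, and write $L(f^2)=-\gamma\le0$. The Gauss rule integrates $f^2$ to zero, so its moment of order $2n$ is $m_{2n}+\gamma$. Mix this rule with a small multiple of a density having the moments $m_0,\ldots,m_{2n-1}$. This gives a law $\eta$ of infinite support with the same lower moments, whose moment of order $2n$ is $m_{2n}+\gamma'$. Here $\gamma'>\gamma$ can be arbitrarily close to $\gamma$.

Take $W=2n-1$. A partition of weight at most $W$ has at most one part $j\ge n$. Its Wick sum therefore does not involve the entries $\mathcal C_{jj}$ with $j\ge n$. Raising these entries makes $(\mathcal C_{ij})_{i,j\le W}$ positive definite. So (13) applies with $t_\pi=\tilde LY^\pi$.

Under the resulting competitor, $V_j=O_*(\varepsilon^{\omega_j})$ for $j<2n$, and $V_j=O_*(\varepsilon^{j-1})$ for $j\geq 2n$. More precisely, $V_{2n}=\gamma'\varepsilon^{2n-1}+O_*(\varepsilon^{2n})$. Hence
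$$
\Delta_{(2n)}=(\gamma'+o(1))\varepsilon^{2n-1},\qquad\Delta_\pi=O(\varepsilon^{2n})\quad\text{for all other }\pi .
$$
Apply Proposition 10(c) and (14), and let $\gamma'\downarrow\gamma$. We obtain
$$
\limsup\ \varepsilon^{1-2n}e(\nu_d)\le\gamma/c_{(2n)} .
$$
Proposition 10(b) and Lemma 8 now give
$$
\int_\Omega\ell_j\,d\nu_d\to m_j\quad(j<2n),\qquad\limsup\int_\Omega\ell_{2n}\,d\nu_d\le m_{2n}+\gamma, \tag{15}
$$
and $\int_\Omega Y_j^2\,d\nu_d=O(1)$ for $j<n$.

By (15), the nonnegative quantity $\int f^2d\hat\rho_d$ tends to zero in probability. Thus $\hat\rho_d$ concentrates near the $n$ zeros of $f$, and the remaining mass contributes $o(1)$ to moments of order below $n$. These moments converge in probability to $m_j$, by the bound on $Y_j$. They determine the $n$ weights, so $\hat\rho_d$ converges to the Gauss rule.

**Case (iii).** Write $\mathcal C(f)=-\gamma\le0$, and let $\gamma'>\gamma$. Choose a density $\eta$ with the moments $m_0,\ldots,m_{2n+1}$, and take $W=2n$.

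The only partition of weight at most $W$ with two parts $j\geq n$ is $(n,n)$. Raising $\mathcal C_{nn}$ by $\gamma'$ makes the leading $n\times n$ block positive definite. Raising the later diagonal entries then makes the whole matrix positive definite. So (13) applies with $t_\pi=\tilde LY^\pi$, except that $t_{(n,n)}$ is increased by $\gamma'$. For this competitor,
$$
\Delta_{(n,n)}=\gamma'\varepsilon^{2n},\qquad\Delta_\pi=O(\varepsilon^{2n+1})\quad\text{for all other }\pi .
$$
As before, $\limsup\varepsilon^{-2n}e(\nu_d)\le\gamma/c_{(n,n)}$. Proposition 10(b) gives $\int_\Omega\ell_j\,d\nu_d\to m_j$ for $j\le2n$, and
$$
\int_\Omega Y_iY_j\,d\nu_d\to\mathcal C_{ij}\quad(i\le n,\ j<n),\qquad\limsup\int_\Omega Y_n^2\,d\nu_d\le\mathcal C_{nn}+\gamma .
$$
Since $f$ is monic, $\limsup\int_\Omega S_d(f)^2d\nu_d\le\mathcal C(f)+\gamma=0$. So $S_d(f)\to0$ in probability.

In cases (ii) and (iii), the measure $\mathbb E[\mathbf 1_\Omega\hat\rho_d]$ differs from $\mathbb E\hat\rho_d$ by $o(1)$ in total variation. Its moment of order $2n$ is bounded, and its lower moments converge to $m_j$. This proves the first assertion of the theorem. ∎

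### A.6 Consequences

*Proof of Corollary 2.* The first claim follows from $n\ge3$. Let $\rho^{\mathcal W}$ be the one-dimensional barycenter. Its quantile function is the average of those of the $\rho_p$, so its second moment is $1-\mathcal{MW}^2(\rho_1,\ldots,\rho_P)$.

The squared Wasserstein distance dominates the sum of the squared distances between coordinate marginals, with equality for products. So every coordinate marginal of $\nu_d^{\mathcal W}$ is $\rho^{\mathcal W}$. Averaging an optimal coupling over coordinates gives
$$
d^{-1}\mathcal W^2(\nu_d,\nu_d^{\mathcal W})\ge\mathcal W^2(\mathbb E\hat\rho_d,\rho^{\mathcal W}).
$$
Every limit point of $\mathbb E\hat\rho_d$ has second moment one. Lower semicontinuity and the triangle inequality through $\delta_0$ give the bound. It is positive because the $\rho_p$ are not all equal. ∎

*Proof of Proposition 3.* Suppose $n=\infty$. The moment generating functions $M_p$ are entire of order at most two and positive on $\mathbb R$. Near zero, the moment generating function $M$ of $\bar\rho$ equals $\prod_pM_p^{\beta_p}$, which continues analytically along the real axis. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [18]. Hence $M$ is entire, and
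$$
M'/M=\sum_p\beta_pM_p'/M_p\quad\text{on }\mathbb C.
$$
At any point, let $k$ and $k_p$ be the orders of vanishing of $M$ and $M_p$. Comparing residues gives $\sum_p\beta_p(k_p-k)=0$, so all $k_p$ are equal. By Hadamard's factorization theorem, each $M_p/M_1$ is the exponential of a polynomial of degree at most two. The inputs have the same mean and variance, so they all coincide, which we excluded. ∎
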